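\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\wb}{\overline{\beta}}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\allowdisplaybreaks

\begin{document}
\title{Secure Multicast with Shared Keys:\\ An Exponential Bandwidth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter shares correlated discrete memoryless keys with $N\geq 2$ qualified receivers and one eavesdropper, and broadcasts a message that only the qualified receivers may learn. Sun found the capacity $C$ of this problem and left its minimum broadcast bandwidth open. Encrypting separately for each receiver achieves any rate $R\leq C/N$ with bandwidth $NR$, and the known bandwidth converse never exceeds $NR$.

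We show that passing $C/N$ can be exponentially expensive. For an explicit source with $n$-bit qualified keys and $C=n$, in which the eavesdropper's key is exponentially long, the minimum bandwidth is $NR$ up to $R=n/N$ and is $\Omega(2^{n/N})$ at any fixed distance above that rate. For fixed $N$ and $1/N<\rho<1$, it is $(1+o(1))(N\rho-1)n2^{\rho n}$ at rate $\rho n$. A new randomized scheme shows that this is the worst case, including the leading constant, among all sources with $n$-bit qualified keys at the same gap to capacity. At a gap $\Delta\in(0,1]$ the worst case is $\Theta(2^n(n+\log(1/\Delta)))$ for fixed $N$ and large $n$. At capacity it is unbounded as the eavesdropper's key grows, even for one-bit qualified keys.
\end{abstract}

\section{Introduction}
In Shannon's one-time pad \cite{Shannon}, secrecy consumes key but no extra bandwidth, because the ciphertext is as long as the message. Sun \cite{Sun} extended this system to \emph{secure groupcast}. There a transmitter knows the correlated keys of $K$ receivers, and uses a noiseless broadcast to deliver a message to $N$ of them while hiding it from each of the others. The quantities of interest are the capacity $C$ and the least bandwidth $\beta^*(R)$ that supports a message rate $R$.

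One might expect $N$ ciphertexts, one for each qualified receiver, to be enough. This is true of linear schemes for linear keys: each decoder uses only as many linear combinations of the signal as there are message symbols, so nothing else needs to be sent. The general bandwidth converse \cite[Theorem 2]{Sun} is also at most $NR$ for every key distribution.

The known scheme for arbitrary keys is much more expensive. For a single eavesdropper, the case called \emph{secure multicast}, capacity is achieved in \cite[Theorem 9]{Sun} by broadcasting the eavesdropper's key and then letting every qualified receiver recover all the keys. The minimum bandwidth is posed as an open problem in \cite[Remark 3]{Sun}, with the observation that this procedure may be wasteful. We determine how far it can be improved in the worst case.

\subsection*{Main Results and Techniques}
Suppose that each qualified key has $n$ bits per block. The eavesdropper's key may have any finite length.
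\begin{itemize}
\item We prove a sequence of single-letter bandwidth converses, by drawing $t$ independent samples of the qualified keys from the eavesdropper's posterior (Theorem \ref{thm:conv}).
\item Let the eavesdropper hold random permutations that relate the qualified keys to one another. Then the bandwidth is $NR$ up to $R=C/N$, and for fixed $N$ it is exponential in $n$ at any fixed distance above $C/N$. At capacity, the scheme of \cite{Sun} is exactly optimal (Theorem \ref{thm:perm}).
\item The bandwidth at capacity admits no bound in terms of $N$ and $n$, even for $N=2$ and $n=1$ (Theorem \ref{thm:bias}).
\item At any positive gap to capacity there is such a bound. The schemes hide the true keys in a list of decoys (Theorem \ref{thm:ach}).
\item For fixed $N$ and large $n$, the upper and lower bounds match up to the error terms in Theorem \ref{thm:worst}. In particular, the leading constant is exact when the gap is a fixed positive fraction of $n$.
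\end{itemize}
The bandwidth never exceeds the joint entropy of all the keys, so an exponential lower bound requires an exponentially long eavesdropper key. Theorem \ref{thm:poly} treats short ones. For a source whose eavesdropper key has $O(n)$ bits, time sharing between separate encryption and the scheme of \cite{Sun} is optimal up to an additive constant.

The model is given next. Earlier work and the origins of our tools are discussed in Section \ref{sec:prior}.

\bigskip
{\it Notation: We write $[a:b]=\{a,\ldots,b\}$, $x^+=\max(x,0)$, and $(M)_d=M(M-1)\cdots(M-d+1)$. The symbol $\log$ denotes the binary logarithm. Information is measured in bits, except in Section \ref{sec:bias}.}

\section{Problem Statement}\label{sec:model}
We use the model of \cite{Sun} with $K=N+1$ and $N\geq2$. A \emph{source} is a joint distribution, on finite alphabets, of the qualified keys $z=(z_1,\ldots,z_N)$ and the eavesdropper's key $y=z_K$. Capital letters $Z_q,Z,Y$ denote $L$ i.i.d.\ blocks, and $Z_q(l)$ denotes block $l$ of $Z_q$.

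The message $W$ is a uniform bit string independent of $(Z,Y)$. The transmitter computes a signal $X$ of $L_X$ bits from $W,Z,Y$ and private coins. Each Receiver $q\in[1:N]$ must decode $W$ from $(X,Z_q)$ with error probability tending to zero, and the leakage must be sublinear. Thus
\begin{align}
\mbox{[Correctness]}\quad & H(W|X,Z_q)=o(L),\quad q\in[1:N],\label{corr}\\
\mbox{[Security]}\quad & I(W;X,Y)=o(L).\label{sec}
\end{align}
A pair $(R,\beta)$ is achievable if there are such schemes with $H(W)/L\to R$ and $\limsup L_X/L\leq\beta$. Requiring rate at least $R$ for every $L$, as in \cite{Sun}, changes nothing, because $o(L)$ further message bits can be sent in the clear. The achievable set is closed and convex. The least achievable bandwidth $\beta^*(R)$ is non-decreasing in $R$. By \cite[Theorem 9]{Sun}, the largest achievable rate is
\begin{equation}
C=\min_{q\in[1:N]}H(z_q|y).
\end{equation}

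\subsection{Two Baseline Schemes}
The first baseline divides the blocks into $N$ equal groups and runs the unicast scheme of \cite[Theorem 9]{Sun} for Receiver $q$ on group $q$. The $N$ pads come from independent blocks, so they are jointly secure. Hence
\begin{equation}
\beta^*(R)\leq NR,\qquad R\leq C/N.\label{eq:sep}
\end{equation}
The second is the multicast scheme of the same theorem. Per block, it spends $H(y)$ bits on the compressed eavesdropper key, $H(z|y)-C$ bits on a bin index of $Z$, and $C$ bits on the padded message. Hence $\beta^*(C)\leq H(z,y)$. Time sharing between the two gives
\begin{equation}
\beta^*(\rho C)\leq C+\frac{N\rho-1}{N-1}\big(H(z,y)-C\big),\qquad 1/N\leq\rho\leq1.\label{eq:chord}
\end{equation}

\subsection{Worst-Case Bandwidth}
Let $n$ be a positive integer and let $M=2^n$. A source has \emph{$n$-bit qualified keys} if each of $z_1,\ldots,z_N$ takes at most $M$ values. For $0\leq\Delta\leq n$, define
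\begin{equation}
\wb_n(\Delta)=\sup\beta^*(C-\Delta),
\end{equation}
where the supremum is over all sources with $n$-bit qualified keys and $C\geq\Delta$.

\section{Main Results}
We state the lower bounds first and the matching schemes after them. The proofs are collected in Section \ref{sec:proofs}.

\subsection{A Resampling Converse on Broadcast Bandwidth}
A \emph{$t$-fold coupling} of a source is a joint distribution of $(y,z^1,\ldots,z^t)$ in which every $(y,z^i)$ is distributed as $(y,z)$. Write $\bz=(z^1,\ldots,z^t)$ and $\bz_q=(z_q^1,\ldots,z_q^t)$, and define
\begin{equation}
\Phi_t=\max_{t\text{-fold couplings}}\Big(\sum_{q=1}^NH(\bz_q)-I(\bz;y)\Big).\label{eq:phi}
\end{equation}

\begin{theorem}\label{thm:conv}
{\normalfont[Resampling Converse]} For every source, every $R\in[0,C]$ and every integer $t\geq1$,
\begin{equation}
\beta^*(R)\geq H(z|y)+NtR-\Phi_t.
\end{equation}
\end{theorem}

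For $t=1$ the right side is $NR-(\sum_qH(z_q)-H(z))$. This is the bound of \cite[Theorem 2]{Sun} for the full set of qualified receivers and a constant auxiliary variable. For larger $t$ the slope in $R$ is $Nt$. The reason is that all $t$ samples are decoded with the same signal $X$, so the message is counted $t$ times and the signal only once.

\subsection{Permutation Keys: The Threshold at $C/N$}
Let $y=(\pi_2,\ldots,\pi_N)$ consist of independent uniform permutations of $[1:M]$. Let $z_1$ be uniform on $[1:M]$ and independent of $y$, and put $z_q=\pi_q(z_1)$ for $q\geq2$. We call these \emph{permutation keys}. The qualified keys are mutually independent. To the eavesdropper, however, $z$ is one of only $M$ equally likely tuples. The capacity is $C=n$.

\begin{theorem}\label{thm:perm}
{\normalfont[Permutation Keys]} For permutation keys with any $N\geq2$ and $n\geq1$,
\begin{align}
\beta^*(R)&=NR, && 0\leq R\leq n/N,\label{eq:p1}\\
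\beta^*(R)&\geq n+(NR-n)2^R-N\big(2^R-2^{n/N}+1\big)\log e, && n/N\leq R\leq n,\label{eq:p2}\\
\beta^*(C)&=H(z,y)=n+(N-1)\log M!.\label{eq:p3}
\end{align}
\end{theorem}

The threshold is exactly at $C/N$. Indeed, $se^s-e^s+1\geq s^2/2$ for $s\geq0$, and taking $s=\delta\ln2$ in (\ref{eq:p2}) gives
\begin{equation}
\beta^*(n/N+\delta)\geq\frac{N\delta^2}{3}\,2^{n/N}-2N,\qquad 0\leq\delta\leq n-n/N.
\end{equation}

\begin{example}
Take two qualified receivers with $128$-bit keys, so that $C=128$. Sending $64$ message bits per block takes $128$ broadcast bits per block. Sending $65$ takes more than $2^{64}$.
\end{example}

The main term of (\ref{eq:p2}) has a heuristic explanation. The signal tells each receiver how to label its key values with $2^R$ messages. For secrecy, the $N$ labelings must agree on at least $2^R$ of the eavesdropper's $M$ tuples. Random labelings agree on about $2^{n-(N-1)R}$ tuples, which is enough when $R\leq n/N$. Above that rate the agreements have to be arranged, and each of them costs about $NR-n$ bits.

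\subsection{Unbounded Bandwidth at Capacity}
With permutation keys, the transmitter has to describe the support of the eavesdropper's posterior. Close to capacity, it may also have to describe the posterior probabilities to high precision.

\begin{theorem}\label{thm:bias}
{\normalfont[Hidden Biases]} For all integers $N\geq2$, $n\geq1$ and $s\geq1$, there is a source with $n$-bit qualified keys and $C>1/2$ such that
\begin{equation}
\beta^*(C-\Delta)\geq s\,2^{n-4},\qquad 0\leq\Delta\leq2^{-4s-24}.
\end{equation}
\end{theorem}

For $N=2$ and $n=1$, the qualified keys are two bits whose joint distribution depends on a parameter that the eavesdropper knows. The pair is more informative about this parameter than the two bits are in sum. We show that the signal must therefore carry a constant amount of information about each of the $s$ digits of the parameter.

\subsection{Achievable Schemes for Arbitrary Keys}
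The following bounds do not depend on the length of the eavesdropper's key.

\begin{theorem}\label{thm:ach}
{\normalfont[Decoy Schemes]} Consider any source with $n$-bit qualified keys. Let $0<\Delta\leq C$ and $r=n-\Delta$.
\begin{enumerate}
\item If $0<\eta\leq1/2$ and $2^\Delta\geq3/\eta$, then with $t=\lceil2^r/(1-\eta)\rceil$,
\begin{equation}
\beta^*(C-\Delta)\leq t\Big((Nr-n)^++N\log\frac{12(n+1)}{\eta}\Big)+Nn+\log t.\label{eq:a1}
\end{equation}
\item If $\Delta\leq1$, then
\begin{equation}
\beta^*(C-\Delta)\leq(N2^n+1)\Big((N+1)n+\log\frac1\Delta+2\Big).\label{eq:a2}
\end{equation}
\end{enumerate}
\end{theorem}

In both schemes, the true tuple $z$ occupies a random position in a list of $t$ tuples. The eavesdropper cannot tell which position it is, so the position serves as a pad. The first scheme does not send the list itself. It surrounds each entry by random sets, which are cheaper to convey, and this saving produces the term $-n$ in (\ref{eq:a1}). The second scheme chooses a list with few distinct entries.

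\subsection{The Worst Case}
\begin{theorem}\label{thm:worst}
{\normalfont[Worst-Case Bandwidth]} Fix $N\geq2$ and write $r=n-\Delta$. For all sufficiently large $n$,
\begin{equation}
\wb_n(\Delta)=
\begin{cases}
Nr, & 0\leq r\leq n/N,\\[2pt]
\big(Nr-n+O(\log n)\big)2^r, & n/N<r\leq n-\log(3n),\\[2pt]
\Theta\big((n+\log\frac1\Delta)2^r\big), & 0<\Delta<\log(3n),\\[2pt]
\infty, & \Delta=0,
\end{cases}
\end{equation}
where the implied constants depend only on $N$. The first and last cases hold for every $n\geq1$. In the first two cases, the same expressions give $\beta^*(r)$ for permutation keys.
\end{theorem}

For fixed $\rho\in(1/N,1)$, it follows that $\wb_n((1-\rho)n)$ and the bandwidth of permutation keys at rate $\rho n$ are both $(1+o(1))(N\rho-1)n2^{\rho n}$.

\section{Generalizations}
\subsection{Short Eavesdropper Keys}
Replace $[1:M]$ by the field $\mathbb{F}_M$, and replace the permutations by independent uniform polynomials $f_2,\ldots,f_N$ of degree less than $k$. Thus $z_q=f_q(z_1)$, and $y=(f_2,\ldots,f_N)$ has $(N-1)kn$ bits. We call these \emph{polynomial keys}.

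\begin{theorem}\label{thm:poly}
{\normalfont[Polynomial Keys]} If $2\leq k\leq2^{n/N}$, then polynomial keys satisfy $n-1\leq C\leq n$, and for all $\rho\in[1/N,1]$,
\begin{equation}
n+(N\rho-1)kn-2Nk\ \leq\ \beta^*(\rho C)\ \leq\ n+(N\rho-1)kn.
\end{equation}
The upper bound is achieved by the time sharing in (\ref{eq:chord}).
\end{theorem}

For fixed $N$ and $k$, the bound (\ref{eq:chord}) is therefore tight to within an additive constant along the whole segment.

\subsection{More Eavesdroppers and Interactive Key Agreement}
All our lower bounds remain valid for any $K>N$, since every eavesdropper can be given the same key.

They also apply to private key agreement \cite{CN04}. Suppose that terminals holding $Z_1,\ldots,Z_N,Y$ talk publicly, in any number of rounds, using $\gamma$ bits per block in total. Suppose that the first $N$ agree on a nearly uniform key of rate $R$ that is hidden from the last. Our transmitter can simulate the discussion and append a one-time pad ciphertext. Hence $\gamma\geq\beta^*(R)-R$.

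\section{Related Work}\label{sec:prior}
\subsubsection*{Secure Groupcast}
The model, the capacity formula and the ingredients of both baselines are due to Sun \cite{Sun}, who also finds the minimum bandwidth for several classes of combinatorial keys. The sequel \cite{SunExtra} shows, using linear keys and the same bandwidth converse, that the entropies of the keys do not determine $\beta^*(C)$ even for $N=2$ and $K=3$. In \cite{SunCompound} the keys are designed rather than given. We know of no earlier lower bound on $\beta^*(R)$ that exceeds $NR$.

\subsubsection*{Communication Cost of Key Agreement}
Csisz\'ar and Narayan study rate-limited helpers \cite{CN00} and private key capacity \cite{CN04}. Tyagi \cite{Tyagi} characterizes the discussion that two parties need to reach capacity. Liu, Cuff and Verd\'u \cite{LCV} determine the rate region for an omniscient helper that sends a separate message to each receiver, when the eavesdroppers have no correlated observation. The closest threshold result is that of G\"urp{\i}nar and Romashchenko \cite{GR}. For certain two-party inputs, even a short key requires communication linear in the input length. Random permutations are used in \cite{BGGS} to prove tradeoffs between rounds and communication. In these two-party results the cost is at most the length of the legitimate parties' observations, whereas here it is exponential in that length, or unbounded.

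\subsubsection*{Origins of the Tools}
Conditionally independent copies appear in the work of Zhang and Yeung \cite{ZY}. Charging one advice string to many instances is a standard method for time--space tradeoffs; see, e.g., \cite{CGLQ}. Inequality (\ref{eq:l1b}) below is a conditional form of the partition bound in \cite{CN04}. Our random sets resemble Bloom filters \cite{Bloom}. The two rate estimates in Section \ref{sec:ach} adapt the multi-sample bound on mutual information \cite{Poole} and the bias bound for empirical entropy \cite{Paninski}. Channel simulation is supplied by Li and El Gamal \cite{LEG}.

\section{Proofs}\label{sec:proofs}
In each converse, the source and $t$ are fixed while $L\to\infty$.

\subsection{Proof of Theorem \ref{thm:conv}: Resampling Converse}
Take a sequence of schemes of rate $R$. Given $(X,Y)$, draw $(W^1,Z^1),\ldots,(W^t,Z^t)$ independently from the conditional distribution of $(W,Z)$. Each $(W^i,Z^i,X,Y)$ is then distributed as $(W,Z,X,Y)$. Let $\bW,\bZ,\bZ_q$ collect the $t$ samples of $W,Z,Z_q$.

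\begin{lemma}\label{lem:copy}
For every $q\in[1:N]$ and every function $V$ of $Y$,
\begin{align}
H(Z|X,Y)\geq H(Z_q|X,Y)&\geq RL-o(L),\label{eq:l1a}\\
H(\bZ|X,V)&\leq\sum_{q=1}^NH(\bZ_q|V)-(N-1)tRL+o(L).\label{eq:l1b}
\end{align}
\end{lemma}

{\it Proof:} By (\ref{sec}), $H(W|X,Y)\geq RL-o(L)$. Also $H(W|X,Y)\leq H(Z_q|X,Y)+H(W|X,Z_q)$, so (\ref{corr}) gives (\ref{eq:l1a}).

Put $w=H(\bW|X,V)$. Conditional independence gives
\[
w\geq H(\bW|X,Y)=tH(W|X,Y)\geq tRL-o(L).
\]
Since $H(\bW|X,\bZ_q)\leq tH(W|X,Z_q)=o(L)$, we have $H(\bZ_q|X,V,\bW)=H(\bZ_q|X,V)-w+o(L)$. Therefore
\[
H(\bZ|X,V)\leq w+\sum_qH(\bZ_q|X,V,\bW)\leq\sum_qH(\bZ_q|V)-(N-1)w+o(L),
\]
which gives (\ref{eq:l1b}).\hfill\QED

\medskip
Write $h=H(Z|X,Y)$, so that $H(\bZ|X,Y)=th$. The chain rule gives
\[
L_X\geq H(X)\geq I(X;Y)+I(X;Z|Y)+I(X;W|Y,Z).
\]
The three terms satisfy
\begin{align*}
I(X;Y)&\geq I(\bZ;Y)-I(\bZ;Y|X)=I(\bZ;Y)-H(\bZ|X)+th,\\
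I(X;Z|Y)&=LH(z|y)-h,\\
I(X;W|Y,Z)&\geq RL-o(L).
\end{align*}
Add them, bound $(t-1)h$ by (\ref{eq:l1a}), and apply (\ref{eq:l1b}) with $V$ constant. This yields
\begin{equation}
L_X\geq LH(z|y)+NtRL-\Big(\sum_qH(\bZ_q)-I(\bZ;Y)\Big)-o(L).\label{eq:multi}
\end{equation}
Now $H(\bZ_q)\leq\sum_lH(\bZ_q(l))$. The blocks of $Y$ are independent, so $I(\bZ;Y)\geq\sum_lI(\bZ(l);Y(l))$. For each $l$, the pair $(Y(l),\bZ(l))$ is a $t$-fold coupling. The expression in large parentheses in (\ref{eq:multi}) is thus at most $L\Phi_t$, and the theorem follows.\hfill\QED

\subsection{Proof of Theorem \ref{thm:perm}: Permutation Keys}\label{sec:perm}
Consider any $t$-fold coupling. Two samples $z^i,z^{i'}$ are either equal or different in every coordinate. Let $T$ be the partition of $[1:t]$ into classes of equal samples, and let $d=d(T)$ be the number of classes.

Given $T$, the vector $\bz_q$ has at most $(M)_d$ possible values. Given $\bz$, each permutation is known at $d$ points, so $y$ has at most $((M-d)!)^{N-1}$ possible values. Hence
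\[
H(\bz_q)\leq H(T)+\E\log(M)_d,\qquad I(\bz;y)\geq(N-1)\E\log(M)_d.
\]
The objective in (\ref{eq:phi}) is therefore at most
\[
NH(T)+\E\log(M)_d=N\,\E\log\frac{(M)_d^{1/N}}{P(T)}.
\]
Put $x=2^{n/N}$ and $B_t(x)=\sum_Tx^{d(T)}$, where the sum is over all partitions of $[1:t]$. By Jensen's inequality,
\begin{equation}
\Phi_t\leq N\log\sum_T(M)_{d(T)}^{1/N}\leq N\log B_t(x).\label{eq:bell}
\end{equation}
We apply Theorem \ref{thm:conv}, in which $H(z|y)=n$, with three choices of $t$.

\medskip
\noindent\emph{Proof of (\ref{eq:p1}).} With $t=1$ we have $B_1(x)=x$, so $\beta^*(R)\geq NR$ for all $R\leq n$. For $R\leq n/N$ this matches (\ref{eq:sep}).

\medskip
\noindent\emph{Proof of (\ref{eq:p2}).} Put $\tau=2^R\ln(2^R/x)$. The claim can be written as
\begin{equation}
\beta^*(R)\geq n+N(\tau-1-2^R+x)\log e.\label{eq:tau}
\end{equation}
If $\tau<1$, it follows from $\beta^*(R)\geq NR\geq n$ and $x\leq2^R$.

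Otherwise let $t=\lfloor\tau\rfloor$ and $\lambda=t/2^R$, so that $xe^\lambda\leq2^R$. By Dobi\'nski's formula, $B_t(x)=\E A^t$, where $A$ is Poisson with mean $x$. The inequality $v\leq e^{v-1}$ at $v=A/2^R$ gives $A^t\leq2^{tR}e^{\lambda A-t}$. Since $\E e^{\lambda A}=\exp(xe^\lambda-x)$,
\[
\log B_t(x)\leq tR-(t-2^R+x)\log e.
\]
Theorem \ref{thm:conv}, (\ref{eq:bell}) and $t\geq\tau-1$ now give (\ref{eq:tau}).

\medskip
\noindent\emph{Proof of (\ref{eq:p3}).} At most $d^t/d!$ partitions have $d$ classes, and $(M)_d=0$ for $d>M$. Theorem \ref{thm:conv} and the first inequality of (\ref{eq:bell}) give
\[
\beta^*(n)\geq n-N\log\sum_{d=1}^M\Big(\frac dM\Big)^t\frac{(M)_d^{1/N}}{d!}
\]
for every $t$. As $t\to\infty$ only the term $d=M$ survives, and the right side tends to $n+(N-1)\log M!$. This equals $H(z,y)$, which is achievable by (\ref{eq:chord}).\hfill\QED

\subsection{Proof of Theorem \ref{thm:bias}: Hidden Biases}\label{sec:bias}
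\emph{The source.} Let $m=2^{n-1}$. The key $y$ consists of independent uniform signs $\sigma_{i,k}\in\{-1,1\}$, where $i\in[1:m]$ and $k\in[1:s]$. We call $k$ the level of the sign. Set
\[
\epsilon_k=\frac{4^{-k}}{100},\qquad \mu_i=\frac1{100}+\sum_{k=1}^s\epsilon_k\sigma_{i,k}\in\Big(\frac1{150},\frac1{75}\Big).
\]
Let $g$ be uniform on $[1:m]$ and independent of $y$. Given $(y,g)$, the pair $(b_1,b_2)$ equals $(0,0)$ with probability $\mu_g$, and equals each of $(1,0)$ and $(0,1)$ with probability $(1-\mu_g)/2$. Put $z_1=(g,b_1)$ and $z_2=\cdots=z_N=(g,b_2)$. Then $C=H(z_1|y)=H(z_2|y)>1/2$ bit.

Only Receivers 1 and 2 will be used, so we may take $N=2$. For the rest of this proof, information is measured in nats. Take schemes of rate $R=C-\delta$, where $\delta=\Delta\ln2$.

Fix a level $k$ and write $\epsilon=\epsilon_k$. The hypothesis on $\Delta$ gives $\sqrt\delta\leq\epsilon/40$. Let $v$ consist of the signs of levels below $k$, and let $V$ be its extension to $L$ blocks. Let $S$ consist of the $mL$ signs of level $k$ in all blocks. We will prove
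\begin{equation}
I(S;X|V)\geq mL/8-o(L).\label{eq:level}
\end{equation}
Summing over $k$ by the chain rule then gives $H(X)\geq I(Y;X)\geq smL/8-o(L)$. This proves the theorem, since $m/8=2^{n-4}$ and a nat exceeds a bit.

\medskip
\noindent\emph{Step 1: the qualified keys say little about $Y$ given $(X,V)$.} Put $\bar\mu_i=\E[\mu_i|v]$. Bounding relative entropy by $\chi^2$-divergence, for $q=1,2$ we have
\[
I(z_q;y|v)=I(b_q;y|v,g)\leq\E\frac{(\mu_g-\bar\mu_g)^2}{1-\bar\mu_g^2}\leq\frac{(16/15)\epsilon^2}{1-75^{-2}}\leq1.1\,\epsilon^2.
\]
Thus $H(z_q|v)\leq C+1.1\,\epsilon^2$. Both parts of Lemma \ref{lem:copy}, with $t=1$, now give
\begin{align}
I(Z;Y|X,V)&=H(Z|X,V)-H(Z|X,Y)\notag\\
&\leq2L(C+1.1\,\epsilon^2)-2RL+o(L)\leq3\epsilon^2L+o(L).\label{eq:small}
\end{align}

\medskip
\noindent\emph{Step 2: an upper bound on a correlation.} Order the pairs $\alpha=(l,i)\in[1:L]\times[1:m]$ in any fixed way. Let $\sigma_\alpha$ and $\mu_\alpha$ be the values of $\sigma_{i,k}$ and $\mu_i$ in block $l$. Let $\xi_\alpha$ be the indicator that $g=i$ and $b_1=b_2=0$ in block $l$. Define
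\[
G_\alpha=\big(X,V,(\sigma_{\alpha'})_{\alpha'<\alpha}\big),\qquad
\bar\sigma_\alpha=\E[\sigma_\alpha|G_\alpha],\qquad
\Gamma=\sum_\alpha\E\big[\xi_\alpha(\sigma_\alpha-\bar\sigma_\alpha)\big].
\]
Put $\hat\sigma_\alpha=\E[\sigma_\alpha|G_\alpha,Z]$. Pinsker's inequality and the chain rule give
\[
\sum_\alpha\E(\hat\sigma_\alpha-\bar\sigma_\alpha)^2\leq2\sum_\alpha I(Z;\sigma_\alpha|G_\alpha)=2I(Z;S|X,V)\leq2I(Z;Y|X,V).
\]
Because $\xi_\alpha$ is a function of $Z$, we may replace $\sigma_\alpha$ by $\hat\sigma_\alpha$ in $\Gamma$. Also $\sum_\alpha\E\xi_\alpha^2=L/100$. By Cauchy--Schwarz and (\ref{eq:small}),
\begin{equation}
\Gamma\leq\sqrt{L/100}\,\sqrt{6\epsilon^2L+o(L)}\leq\epsilon L/4+o(L).\label{eq:gup}
\end{equation}

\medskip
\noindent\emph{Step 3: a lower bound on the same correlation.} The blocks of $Z_q$ are independent given $Y$. Together with (\ref{eq:l1a}), this gives
\begin{equation}
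\sum_lI(X;Z_q(l)|Y)\leq I(X;Z_q|Y)\leq\delta L+o(L),\qquad q=1,2.\label{eq:marg}
\end{equation}
The pair $(b_1,b_2)=(1,1)$ never occurs, so
\[
\xi_\alpha=\one\{Z_1(l)=(i,0)\}-\one\{Z_2(l)=(i,1)\}.
\]
Moreover, $\E[\xi_\alpha|Y]=\mu_\alpha/m$. By Pinsker's inequality, Jensen's inequality and (\ref{eq:marg}),
\[
\sum_\alpha\E\Big|\E[\xi_\alpha|X,Y]-\frac{\mu_\alpha}m\Big|
\leq\sum_{q=1}^2\sum_l\E\big\|P_{Z_q(l)|X,Y}-P_{Z_q(l)|Y}\big\|_1
\leq2\sqrt{2\delta}\,L+o(L).
\]
The variable $\sigma_\alpha-\bar\sigma_\alpha$ is a function of $(X,Y)$ of magnitude at most $2$, and $4\sqrt{2\delta}\leq\epsilon/6$. It follows that
\begin{equation}
\Gamma\geq\frac1m\sum_\alpha\E\big[\mu_\alpha(\sigma_\alpha-\bar\sigma_\alpha)\big]-\frac{\epsilon L}6-o(L).\label{eq:gmid}
\end{equation}
Write $\mu_\alpha$ as a function of $V$, plus $\epsilon\sigma_\alpha$, plus a remainder of magnitude at most $\epsilon/3$. The first part is uncorrelated with $\sigma_\alpha-\bar\sigma_\alpha$, which has mean zero given $V$. For the other two parts,
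\[
\E[\sigma_\alpha(\sigma_\alpha-\bar\sigma_\alpha)]=\E|\sigma_\alpha-\bar\sigma_\alpha|=1-\E\bar\sigma_\alpha^2.
\]
Each expectation in (\ref{eq:gmid}) is therefore at least $\epsilon(2/3-\E\bar\sigma_\alpha^2)$. The signs are independent and uniform, so Pinsker's inequality gives
\[
\sum_\alpha\E\bar\sigma_\alpha^2\leq2\sum_\alpha I(\sigma_\alpha;G_\alpha)=2I(S;X|V).
\]
Consequently,
\[
\Gamma\geq\frac{\epsilon L}2-\frac{2\epsilon}mI(S;X|V)-o(L).
\]
Comparing this with (\ref{eq:gup}) proves (\ref{eq:level}).\hfill\QED

\subsection{Proof of Theorem \ref{thm:ach}: Decoy Schemes}\label{sec:ach}
We use the strong functional representation lemma \cite[Theorem 1]{LEG} in the following form. Any finite-valued pair $(A,B)$ can be realized with $B$ a function of $(A,\omega)$, where $\omega$ is finite-valued and independent of $A$, and
\[
H(B|\omega)\leq I(A;B)+\log(I(A;B)+1)+4.
\]
It reduces code design to the choice of a public variable $u$ and a secret index $j$.

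\begin{lemma}\label{lem:index}
Let $(u,j)$ be finite-valued and jointly distributed with $(z,y)$. Suppose that $j$ is uniform on $[1:t]$ and independent of $(u,y)$. Then
\[
\beta^*(R)\leq I(u;z,y)+\log t\qquad\mbox{whenever }0\leq R\leq\min_qI(j;u,z_q).
\]
\end{lemma}

{\it Proof:} Rate zero is trivial, so by closure we may assume $R<\min_qI(j;u,z_q)$. After discarding $o(L)$ blocks we may also assume $L=L_0^2$.

Apply the representation lemma independently to $L_0$ segments of $L_0$ blocks each. We obtain a seed $\Omega$, independent of $(W,Z,Y)$, and a function $U$ of $(Z,Y,\Omega)$. The triple $(U,Z,Y)$ is an i.i.d.\ extension of $(u,z,y)$, and
\[
H(U|\Omega)\leq LI(u;z,y)+o(L).
\]
The variable $-\log P(U|\Omega)$ is a sum of $L_0$ independent terms. Each has variance $O(L_0^2)$, because a segment of $U$ takes $2^{O(L_0)}$ values. By Chebyshev's inequality, $U$ can be described given $\Omega$ with $LI(u;z,y)+o(L)$ bits and vanishing error probability.

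The transmitter draws $J$ block by block from $P_{j|u,z,y}$, using private coins. It broadcasts the description of $U$ together with $J+c(W)$, where addition is modulo $t$ and $c$ is a channel code of length $L$. Treat $\Omega$ as public for now.

Apart from the event that the description fails, Receiver $q$ sees the memoryless channel $c\mapsto(c+j,u,z_q)$. Under uniform input, its mutual information is $I(j;u,z_q)>R$. Random coding gives one code that is reliable for all $N$ receivers.

The signal is a function of $(\Omega,U,J+c(W))$, and $W$ is independent of $(\Omega,U,Y,J)$. Hence
\begin{align*}
I(W;X,Y|\Omega)&\leq L\log t-H(J|\Omega,U,Y)=I(J;\Omega|U,Y)\\
&\leq I(Z,Y;\Omega|U)=H(U|\Omega)-LI(u;z,y)=o(L).
\end{align*}
The first equality uses the independence of $J$ and $(U,Y)$. The second inequality uses the Markov chain $\Omega-(U,Z,Y)-J$. By Markov's inequality, some value of $\Omega$ gives both vanishing error probability and $o(L)$ leakage. We fix that value as part of the code.\hfill\QED

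\medskip
In both constructions below, $p_q(v)=P(z_q=v|y)$, with the dependence on $y$ suppressed. Note that
\begin{equation}
\E\log\frac1{p_q(z_q)}\geq C,\qquad \E\frac1{p_q(z_q)}\leq M.\label{eq:pq}
\end{equation}

\subsubsection{Proof of (\ref{eq:a1})}
Put $a=\Delta-\log(3/\eta)\geq0$. For a value $v$ of $z_q$, define
\[
\kappa_q(v)=\Big\lceil\Big(\min\Big\{\log\frac1{p_q(v)},n\Big\}-a\Big)^+\Big\rceil\in[0:n].
\]
Then
\begin{equation}
\theta_q(v):=2^{-\kappa_q(v)}\leq2^a\big(p_q(v)+1/M\big).\label{eq:theta}
\end{equation}

Given $y$, draw $z^1,\ldots,z^t$ independently from $P_{z|y}$, and put $\kappa_{q,i}=\kappa_q(z_q^i)$. Let $\mathcal{F}_{q,i}$ be a random subset of the alphabet of $z_q$ that contains $z_q^i$, and contains each other value with probability $2^{-\kappa_{q,i}}$. All these choices are independent. Set
\[
u_i=(\kappa_{q,i},\mathcal{F}_{q,i})_{q\in[1:N]},\qquad u=(u_1,\ldots,u_t).
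\]
Finally, draw $j$ uniformly and independently of everything above, and put $z=z^j$. The pair $(z,y)$ has the source distribution, and $j$ is independent of $(u,y)$.

\medskip
\noindent\emph{Rate.} Fix $q$. The weights $w_i=2^{\kappa_{q,i}}\one\{z_q\in\mathcal{F}_{q,i}\}$ are functions of $(u,z_q)$. Cross entropy is at least entropy, so
\[
H(j|u,z_q)\leq\E\log\frac{\sum_iw_i}{w_j}.
\]
Condition on $y$, $j$ and $z_q=v$. Then $w_j=1/\theta_q(v)$. For $i\neq j$, the event $z_q^i=v$ has probability $p_q(v)$ and gives $w_i=w_j$. Given any other value of $z_q^i$, the mean of $w_i$ is $1$. The conditional mean of $\sum_iw_i/w_j$ is thus at most $1+t(p_q(v)+\theta_q(v))$. Applying Jensen's inequality twice, with (\ref{eq:pq}) and (\ref{eq:theta}), we get
\begin{align*}
I(j;u,z_q)&\geq\E\log\frac1{p_q(z_q)}-\E\log\Big(1+\frac{\theta_q(z_q)+1/t}{p_q(z_q)}\Big)\\
&\geq C-\log\big(1+2^{a+1}+M/t\big)\geq C-\Delta.
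\end{align*}
The last step uses $1+2^{a+1}\leq3\cdot2^a=\eta2^\Delta$ and $M/t\leq(1-\eta)2^\Delta$.

\medskip
\noindent\emph{Bandwidth.} The $u_i$ are i.i.d.\ given $y$, so
\begin{equation}
I(u;z,y)\leq I(u;y)+H(z)\leq tI(u_1;y)+Nn.\label{eq:cost}
\end{equation}
Define a reference distribution $Q$ for $u_1$ as follows. The vector $(\kappa_{q,1})_q$ is uniform on $[0:n]^N$. Given this vector, each set $\mathcal{F}_{q,1}$ contains each value independently with probability $2^{-\kappa_{q,1}}$. Forcing a given value into such a set is the same as conditioning on its presence. Therefore
\[
\frac{P(u_1|y)}{Q(u_1)}\leq(n+1)^N\Lambda,\qquad
\Lambda=\sum_{z'}P_{z|y}(z'|y)\prod_{q=1}^N2^{\kappa_{q,1}}\one\{z'_q\in\mathcal{F}_{q,1}\}.
\]
Now condition on $(y,z^1)$ under the true distribution. The factors of the product are independent. Factor $q$ equals $2^{\kappa_{q,1}}$ if $z'_q=z_q^1$, and has mean $1$ otherwise.

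Group the tuples $z'$ according to the set $\mathcal{S}=\{q:z'_q=z_q^1\}$. The empty set contributes at most $1$ to $\E[\Lambda|y,z^1]$. For non-empty $\mathcal{S}$, put
\[
\gamma=\max_{q\in\mathcal{S}}\min\Big\{\log\frac1{p_q(z_q^1)},n\Big\}\in[0,n].
\]
The group has probability at most $2^{-\gamma}$, and $\kappa_{q,1}\leq(\gamma-a)^++1$ for $q\in\mathcal{S}$. It therefore contributes at most
\[
2^{N+N(\gamma-a)^+-\gamma}\leq2^{N+(N(n-a)-n)^+},
\]
because the exponent is convex in $\gamma$ and is largest at $\gamma=0$ or $\gamma=n$. There are $2^N$ groups, and $n-a=r+\log(3/\eta)$. By Jensen's inequality,
\begin{align*}
I(u_1;y)\leq\E\log\frac{P(u_1|y)}{Q(u_1)}&\leq N\log(n+1)+2N+(N(n-a)-n)^+\\
&\leq(Nr-n)^++N\log\frac{12(n+1)}\eta.
\end{align*}
Together with (\ref{eq:cost}) and Lemma \ref{lem:index}, this proves (\ref{eq:a1}).\hfill\QED

\subsubsection{Proof of (\ref{eq:a2})}
Let $t=\lceil2M/\Delta\rceil$. For each $y$, consider the distributions on tuples whose $N$ marginals are $p_1,\ldots,p_N$. They form a polytope defined by non-negativity and at most $NM$ linear equations. Each vertex is therefore supported on at most $NM$ tuples.

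Express $P_{z|y}$ as a mixture of vertices, and draw a vertex $\nu$ according to the mixture weights. Draw $z^1,\ldots,z^t$ independently from $\nu$, and let $u$ be this list in sorted order. Let $j$ be an independent uniform index, and let $z$ be entry $j$ of $u$. By exchangeability, $(y,\nu,u,z)$ is distributed as $(y,\nu,u,z^1)$. In particular, $(z,y)$ has the source distribution.

Let $A_q=|\{i:z_q^i=z_q^1\}|$. Given $(y,\nu,z_q^1)$, its mean is at most $1+tp_q(z_q^1)$. Since $z_q$ is a function of $(u,j)$, Jensen's inequality and (\ref{eq:pq}) give
\begin{align*}
I(j;u,z_q)=H(z_q|u)=\E\log\frac t{A_q}&\geq-\E\log\big(p_q(z_q)+1/t\big)\\
&\geq C-\log(1+M/t)\geq C-\Delta.
\end{align*}
The list $u$ is specified by $NM$ pairs, each consisting of a tuple and a multiplicity in $[0:t]$. Hence $I(u;z,y)\leq H(u)\leq NM(Nn+\log(t+1))$. Since $t+1\leq4M/\Delta$, Lemma \ref{lem:index} gives (\ref{eq:a2}).\hfill\QED

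\subsection{Proof of Theorem \ref{thm:worst}: The Worst Case}
\emph{Case 1: $r\leq n/N$.} Here $\Delta\geq(1-1/N)n\geq(1-1/N)C$, so $C-\Delta\leq C/N$. By (\ref{eq:sep}), $\beta^*(C-\Delta)\leq N(C-\Delta)\leq Nr$. Permutation keys attain this value by (\ref{eq:p1}).

\medskip
\noindent\emph{Case 2: $n/N<r\leq n-\log(3n)$.} By (\ref{eq:p2}), permutation keys satisfy
\begin{equation}
\beta^*(r)\geq(Nr-n-N\log e)2^r.\label{eq:low}
\end{equation}
For the upper bound, use (\ref{eq:a1}) with $\eta=1/n$. Then $t\leq(1+2/n)2^r+1$, and the bound is $(Nr-n+O(\log n))2^r+O(n)$. The last term is absorbed because $2^r\geq2^{n/N}$.

\medskip
\noindent\emph{Case 3: $0<\Delta<\log(3n)$.} For $\Delta\leq1$, the upper bound follows from (\ref{eq:a2}). For $\Delta>1$ the claimed order is $n2^r$. If $1<\Delta\leq3$, use $\beta^*(C-\Delta)\leq\beta^*(C-1)$ and (\ref{eq:a2}). If $\Delta>3$, use (\ref{eq:a1}) with $\eta=1/2$.

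For the lower bound, (\ref{eq:low}) still holds and is $\Omega(n2^r)$ for large $n$. This suffices when $\log(1/\Delta)\leq n$. Otherwise, apply Theorem \ref{thm:bias} with $s=\lfloor(\log(1/\Delta)-24)/4\rfloor$, which is at least $\frac18\log(1/\Delta)$ when $n\geq56$.

\medskip
\noindent\emph{Case 4: $\Delta=0$.} Let $s\to\infty$ in Theorem \ref{thm:bias}.\hfill\QED

\subsection{Proof of Theorem \ref{thm:poly}: Polynomial Keys}
We have $H(z_1|y)=H(z|y)=n$. Let $q\geq2$. Since $k\geq2$, two independent uniform arguments have the same image under $f_q$ with probability at most $2/M$. Entropy is at least collision entropy, so Jensen's inequality gives $H(z_q|y)\geq n-1$. Thus $n-1\leq C\leq n$.

As $H(z,y)=n+(N-1)kn$, the right side of (\ref{eq:chord}) equals
\[
C+\frac{N\rho-1}{N-1}(n-C)+(N\rho-1)kn\leq n+(N\rho-1)kn.
\]

For the lower bound, consider a $k$-fold coupling, and define $T$, $d$ and $x$ as in Section \ref{sec:perm}. Samples in different classes have different first coordinates. Given $\bz$, each polynomial is therefore known at $d\leq k$ distinct points, and has at most $M^{k-d}$ possible values. Hence
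\[
H(\bz_q)\leq H(T)+n\E d,\qquad I(\bz;y)\geq(N-1)n\E d.
\]
As before, Jensen's inequality gives $\Phi_k\leq N\log B_k(x)$.

When a new element is added to a partition of $i$ elements, it either opens a class or joins one of at most $i$ classes. So $B_k(x)\leq\prod_{i=0}^{k-1}(x+i)\leq x^ke^{k^2/(2x)}$. Since $k\leq x$, this gives $\Phi_k\leq kn+Nk$. By Theorem \ref{thm:conv},
\[
\beta^*(\rho C)\geq n+Nk\rho(n-1)-kn-Nk\geq n+(N\rho-1)kn-2Nk.
\]
This completes the proof.\hfill\QED

\section{Conclusion}
For general keys, the capacity of secure multicast can be far from the rate that is reachable with moderate bandwidth. Separate encryption delivers a fraction $1/N$ of capacity cheaply. For permutation keys, any larger fixed fraction requires bandwidth exponential in the qualified key length, and at capacity the scheme of \cite{Sun} cannot be improved at all.

Our characterization concerns the worst case, and we do not give a formula for $\beta^*(R)$ for every individual source. We also leave open the constants in the third case of Theorem \ref{thm:worst}, and the leading term of the bandwidth within $O(\log n)$ bits above the threshold.

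\begin{thebibliography}{99}
\bibitem{Shannon} C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell System Technical Journal}, vol.~28, no.~4, pp.~656--715, 1949.

\bibitem{Sun} H.~Sun, ``Secure groupcast with shared keys,'' arXiv:2003.11995, 2020.

\bibitem{CN04} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Transactions on Information Theory}, vol.~50, no.~12, pp.~3047--3061, 2004.

\bibitem{SunExtra} H.~Sun, ``Secure groupcast: Extra-entropic structure and linear feasibility,'' arXiv:2006.05944, 2020.

\bibitem{SunCompound} H.~Sun, ``Compound secure groupcast: Key assignment for selected broadcasting,'' arXiv:2004.14986, 2020.

\bibitem{CN00} I.~Csisz\'ar and P.~Narayan, ``Common randomness and secret key generation with a helper,'' \emph{IEEE Transactions on Information Theory}, vol.~46, no.~2, pp.~344--366, 2000.

\bibitem{Tyagi} H.~Tyagi, ``Common information and secret key capacity,'' \emph{IEEE Transactions on Information Theory}, vol.~59, no.~9, 2013.

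\bibitem{LCV} J.~Liu, P.~Cuff, and S.~Verd\'u, ``Secret key generation with one communicator and a one-shot converse via hypercontractivity,'' arXiv:1504.05526, 2015.

\bibitem{GR} E.~G\"urp{\i}nar and A.~Romashchenko, ``Communication complexity of the secret key agreement in algorithmic information theory,'' arXiv:2004.13411, 2020.

\bibitem{BGGS} M.~Bafna, B.~Ghazi, N.~Golowich, and M.~Sudan, ``Communication-rounds tradeoffs for common randomness and secret key generation,'' in \emph{Proc. SODA}, 2019.

\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Transactions on Information Theory}, vol.~44, no.~4, 1998.

\bibitem{CGLQ} K.-M. Chung, S.~Guo, Q.~Liu, and L.~Qian, ``Tight quantum time-space tradeoffs for function inversion,'' in \emph{Proc. FOCS}, 2020.

\bibitem{Bloom} B.~H. Bloom, ``Space/time trade-offs in hash coding with allowable errors,'' \emph{Communications of the ACM}, vol.~13, no.~7, 1970.

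\bibitem{Poole} B.~Poole, S.~Ozair, A.~van den Oord, A.~Alemi, and G.~Tucker, ``On variational bounds of mutual information,'' in \emph{Proc. ICML}, 2019.

\bibitem{Paninski} L.~Paninski, ``Estimation of entropy and mutual information,'' \emph{Neural Computation}, vol.~15, no.~6, 2003.

\bibitem{LEG} C.~T. Li and A.~El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Transactions on Information Theory}, vol.~64, no.~11, 2018.
\end{thebibliography}
\end{document}
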